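# Random Noise Defense Slows Greedy Search Attacks Exponentially, for Every Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Random Noise Defense (RND) adds Gaussian noise of size $\nu$ to each query. Its analysis against search-based attacks compares two freshly perturbed queries. Actual search attacks compare each candidate with the *stored* loss of the current point, and that loss was selected for being low. We ask what this selection costs an attacker who takes Gaussian steps of size $\mu$. The cost is exponential in $\alpha^2$, where $\alpha=\nu/\mu$.

For every measurable loss, in every dimension, an accepted move costs at least $\exp((\alpha^2-\alpha^{-2})/2)$ queries in the long run. Among quasi-convex losses, linear ones accept moves fastest, at a cost of $\exp(\pi^2\alpha^2/8)$ up to polynomial factors. When the dimension is $o(\alpha^{8/3})$, overcoming a margin of $m$ noise standard deviations takes at least $\exp((\frac12-o(1))(3m\alpha^2)^{2/3})$ queries for every classifier, and linear classifiers attain this bound. On those same classifiers, $O(\alpha^2)$ queries suffice if the stored loss is refreshed at every step.

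## 1 Introduction

Query-based black-box attacks construct adversarial examples from a model's output scores. Qin, Fan, Zha and Wu [1] study an inexpensive countermeasure, RND: a query $x$ is answered with $f(x+\nu v)$, where $f$ is the attacker's loss and $v$ is standard Gaussian. They identify the ratio of $\nu$ to the attacker's step size $\mu$ as the key parameter. For search-based attacks, they bound from above the probability that noise changes the sign of

$$f(x+\mu u+\nu v_1)-f(x+\nu v_2).\tag{1}$$

Here both $v_1$ and $v_2$ are standard Gaussian. However, attacks such as SimBA [2] and Square [3] do not query the current point again. They reuse the value with which it won its last comparison. So $v_2$ is the survivor of a series of selections, and it becomes increasingly hard to beat.

The supplementary tables of [1] hint at this effect. In the first setting of their Table 9, raising $\nu$ from $0$ to $0.02$ raises the failure rate of Square from $0$ to $21.5\%$. Yet the median cost of a successful attack *falls*, from 26 queries to 12. This is what one would expect of an attack that either succeeds early or stalls.

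We therefore ask: **how fast can a search attack move when it must beat its own noisy record?** Record theory alone gives no answer, since each accepted move changes the distribution of later answers in a way that depends on the loss. Nevertheless, sharp bounds hold without any regularity assumption.

Our contributions are as follows.

- We prove an exponential lower bound on the long-run cost of a move, **for every loss and every dimension** (Theorem 1).
- We show that linear losses are exactly extremal among quasi-convex losses, and we find their exponent, $\pi^2/8$ (Theorem 2).
- We determine the least possible cost of a successful attack over all classifiers, including the constant in the exponent (Theorem 3).

## 2 Related Work

**Black-Box Defense.** Small input noise was studied as a defense in [1, 4]. Fu, Guo and Luo [5] observe that [1] proves upper bounds where a defense needs lower bounds. They prove a trapping result for a different defense, which post-processes the scores, under a continuity assumption on the model. We prove lower bounds for RND itself and assume only measurability.

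**Noisy Random Search.** Overvaluation of the current point is a known phenomenon. Arnold and Beyer [6] show that it lowers the success probability of the $(1+1)$ evolution strategy on the infinite-dimensional quadratic sphere. Friedrich et al. [7] prove stagnation of hill climbers on a discrete benchmark with frozen noise. Antipov and Doerr [8] show on LeadingOnes that omitting re-evaluation helps when mutation is stronger than noise. Zhou and Spall [9] control selection bias by averaging and thresholding. We know of no earlier exponential bound that is uniform over objectives, and no earlier determination of our exponents, even for linear objectives.

**Techniques.** The use of ranks comes from record theory [10]. We combine it with the Gaussian inequalities stated in Section A. The proof of Theorem 1 also integrates a path density backward in time, a device familiar from fluctuation theorems [11].

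## 3 Preliminaries

Let $f:\mathbb R^d\to\mathbb R$ be Borel measurable, and let $x_0$ be the benign input. The letters $u,v$ denote independent $\mathcal N(0,I_d)$ vectors.

**Definition 1 (Greedy search under RND).** The attacker holds a point $X$ and a stored loss $c$, initially $x_0$ and $f(x_0+\nu v)$. Each further query draws fresh $u,v$ and returns $c'=f(X+\mu u+\nu v)$. If $c'<c$, the state becomes $(X+\mu u,c')$, and we call this a *move*. Otherwise the state is unchanged.

The step size is fixed, and there is no projection.

**Notations.** We write $\alpha=\nu/\mu$, and $\Phi$ for the standard normal distribution function. The $k$-th move occurs at query $\tau_k$, not counting the initial query. It produces the state $(X_k,c_k)$. The number of moves in $Q$ queries is $N_Q$.

The probability that a query is accepted in state $(X_k,c_k)$ is $p_k$, and $\ell_k=\log(1/p_k)$. Given the sequence of states, the waiting times $\tau_{k+1}-\tau_k$ are independent geometric variables with means $1/p_k$. If $p_k=0$, all later $\ell_j$ and $\tau_j$ are infinite. The letter $C$ denotes absolute constants.

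## 4 Theoretical Analysis of RND Against Greedy Search

### 4.1 The General Case

**Theorem 1.** *Let $\alpha>1$ and $\Lambda=\frac12(\alpha^2-\alpha^{-2})$. For every $d$, $f$ and $x_0$, almost surely,*

$$\liminf_{k\to\infty}\frac1k\sum_{j<k}\ell_j\ge\Lambda,\qquad \liminf_{k\to\infty}\frac{\tau_k}{k}\ge e^{\Lambda}.\tag{2}$$

*If $\alpha\ge2$, then for every $Q\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$N_Q\le C\big(d\log(2d)+\log(Q/\delta)\big)+3Qe^{-\alpha^2/4}.\tag{3}$$

*The first bound in (2) is sharp up to an additive logarithm: for nonconstant linear $f$ and all $k$, we have $\mathbb E\ell_k\le\alpha^2/2+\log(\sqrt{2\pi}(1+\alpha))$.*

**Remark 1.** Some dependence on $d$ is necessary in (3). Take $f(y)=-\|y-x_0\|$, fix $\mu,\nu,Q$, and let $d\to\infty$. Then $\|\mu(u_1+\dots+u_k)+\nu v_k\|^2/d$ tends in probability to $k\mu^2+\nu^2$. Hence all $Q$ proposals are accepted with probability tending to one. Theorem 1 shows that **no loss can sustain this behavior**.

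### 4.2 The Quasi-Convex Case

A loss is quasi-convex if all sets $\{f<c\}$ are convex. Let $\tau_k^{\rm lin}$ be the move times for a nonconstant linear loss. Their law depends only on $\alpha$.

**Theorem 2.** *For every $\alpha>0$, the following hold.*

*(a) The ratio $\tau_k^{\rm lin}/k$ converges in $L^1$ to a constant $W(\alpha)$, and*

$$\frac{e^{\pi^2\alpha^2/8}}{e(1+\alpha^2)}\le W(\alpha)\le C(1+\alpha^2)^{3/2}e^{\pi^2\alpha^2/8}.$$

*(b) For every quasi-convex $f$, in every dimension, there is a coupling with $\tau_k\ge\tau_k^{\rm lin}$ for all $k$. Moreover, $\liminf_k\tau_k/k\ge W(\alpha)$ almost surely.*

*(c) As $\alpha\to\infty$ with $d=o(\alpha^2)$, uniformly over all Borel $f$, we have $\liminf_k\tau_k/k\ge\exp((\pi^2/8-o(1))\alpha^2)$ almost surely.*

**Remark 2.** At $\nu=5\mu$, the long-run cost per move exceeds $2\cdot10^5$ for every loss, and $3\cdot10^{11}$ for every quasi-convex loss. For linear losses, the exponent $1/2$ describes the geometric mean of $1/p_k$, while $\pi^2/8$ describes its arithmetic mean. Thus rare, very long stalls dominate the cost.

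### 4.3 The Cost of a Successful Attack

An attack might succeed before the long-run behavior sets in, so we also bound its cost directly. Let $B$ be the Borel set of misclassified inputs. Let $T$ be the number of queries until the current point $X$ satisfies

$$\mathbb P_v(X+\nu v\in B)\ge\tfrac12.$$

We require a reliable error because a single lucky error can be obtained just by repeating a query [12].

**Theorem 3.** *Fix $m>0$. Consider any sequence of instances $(d,f,B,x_0,\mu,\nu)$ with $\alpha\to\infty$ and $d=o(\alpha^{8/3})$. Suppose that*

$$\mathbb P(x_0+\sigma v\in B)\le\Phi(-m)+o(1)\quad\text{uniformly for }\nu\le\sigma\le(1+\alpha^{-1/2})\nu.\tag{4}$$

*Then, with probability tending to one,*

$$\log T\ge\big(\tfrac12-o(1)\big)(3m\alpha^2)^{2/3}.$$

*For $f(y)=m\nu-\langle g,y-x_0\rangle$, with $\|g\|=1$ and $B=\{f<0\}$, condition (4) holds and $\log T/(3m\alpha^2)^{2/3}\to1/2$ in probability.*

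**Remark 3.** Condition (4) concerns only the accuracy at the benign input, under noise levels close to the defender's. The dimension condition holds when $\nu$ and the step length $\mu\sqrt d$ are fixed and $d\to\infty$. In that regime, **every classifier satisfying (4) withstands $\exp(\Omega(d^{2/3}))$ queries of greedy search**.

### 4.4 Adaptive Attacks

**Refreshing the Stored Loss.** Suppose the attacker uses (1), with two fresh queries per iteration, on the linear classifier of Theorem 3. Its increments along $g$ are i.i.d., with mean $\mu^2/\sqrt{2\pi(\mu^2+2\nu^2)}$ and variance at most $\mu^2$. By Chebyshev's inequality, $O(\alpha^2)$ queries suffice for any fixed success probability below one. **The rule analyzed in [1] and the rule that stores its loss are therefore separated by a stretched exponential.**

**Expectation Over Transformation (EOT).** On a linear loss, averaging $M$ answers at each point replaces $\alpha^2$ by $\alpha^2/M$. The cost per move becomes $MW(\alpha/\sqrt M)$, so even $M=2$ takes essentially its square root. This contrasts with the limited benefit of EOT for gradient estimation reported in [1].

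## 5 Conclusion

RND slows greedy search exponentially, whatever the model. On linear classifiers, refreshing the stored loss reduces the slowdown to a polynomial one. Evaluations of randomized defenses should therefore include that variant.

Our theorems do not cover projections or the structured proposals of SimBA and Square. For arbitrary losses in unrestricted dimension, we place the optimal exponent of the mean cost per move between $1/2$ and $\pi^2/8$, and leave its value open.

---

# Supplementary Materials

Section A collects the tools used throughout. Sections B, C and D prove Theorems 1, 2 and 3, respectively.

## A Essential Lemmas

By rescaling, assume $\mu^2+\nu^2=1$. Put

$$\theta=\mu^2=\frac1{1+\alpha^2},\qquad r=\nu^2=1-\theta,\qquad w=\mu u+\nu v.$$

Let $\gamma$ be standard Gaussian measure, and let $\phi_\sigma$ be the density of $\mathcal N(0,\sigma^2I_d)$. Define

$$a(x,c)=\mathbb P(f(x+\nu v)<c),\qquad p(x,c)=\mathbb P(f(x+w)<c).$$

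Thus $p_k=p(X_k,c_k)$. We use the following published results.

**(G1) Hypercontractivity and its reverse [13, 14].** Let $\gamma(A)>0$ and $a_A(u)=\mathbb P(w\in A\mid u)$. For $\lambda>0$,
$$(\mathbb E\,a_A^{1+\lambda})^{1/(1+\lambda)}\le\gamma(A)^{1/(1+\lambda\theta)}.$$
The inequality reverses for $-1/\theta<\lambda<0$, $\lambda\ne-1$.

**(G2) Noise stability [15].** Given $\gamma(D)$ and $\gamma(A)$, the probability $\mathbb P(u\in D,w\in A)$ is maximized by half-spaces with the same outer normal.

**(G3) Ehrhard's inequality [16].** For convex $A$, the function $x\mapsto\Phi^{-1}(\mathbb P(x+\nu v\in A))$ is concave.

**(G4) Gaussian smoothing [17].** For any Borel $A$ with $0<\gamma(A)<1$, that function is $1/\nu$-Lipschitz.

**(G5) Isoperimetry [18].** If $\gamma(A)=\Phi(z)$, its $t$-neighborhood has measure at least $\Phi(z+t)$. Consequently, a 1-Lipschitz function of a standard Gaussian deviates from its median by more than $t$ with probability at most $2e^{-t^2/2}$.

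**Definition 2.** For $\omega\in(0,1)$, the *rank* of $y$ at $x$ is

$$q(x,y,\omega)=a(x,f(y))+\omega\,\mathbb P\big(f(x+\nu v)=f(y)\big).$$

Let $Y_k$ be the noisy input that produced $c_k=f(Y_k)$. Set $q_k=q(X_k,Y_k,\omega_k)$, where the $\omega_k$ are independent and uniform. Let $\mathcal F_k$ be generated by $(X_j,Y_j,\omega_j)_{j\le k}$, and let $(u_j,v_j)$ be the draws accepted at move $j$.

For $Y=x+\nu v$ and uniform $\omega$, the rank $q(x,Y,\omega)$ is uniform, by the randomized probability integral transform. Also, almost surely,

$$\{f(Y)<c\}=\{q(x,Y,\omega)\le a(x,c)\}.\tag{5}$$

Indeed, the first event is contained in the second, and their probabilities agree.

**Lemma 1.** *On $\{p_k>0\}$, for measurable $F\ge0$,*

$$\mathbb E[F(q_{k+1})\mid\mathcal F_k]=\frac1{p_k}\mathbb E_u\int_0^{a(X_k+\mu u,c_k)}F(t)\,dt.\tag{6}$$

*For $\lambda>0$,*

$$\mathbb E[q_{k+1}^\lambda\mid\mathcal F_k]\le\frac{p_k^{\lambda r/(1+\lambda\theta)}}{1+\lambda}.\tag{7}$$

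*Inequality (7) reverses for $-1<\lambda<0$.*

*Proof.* The next move is a fresh proposal conditioned on acceptance. Conditioning on $u$ and using (5) gives (6). Take $F(t)=t^\lambda$ and apply (G1) to obtain the rest. ∎

For a linear loss, write $p_k=\Phi(-z_k)$, $z_{-1}=-\infty$ and $z^+=\max(z,0)$. We will use the standard Mills ratio bound

$$1/\Phi(-z)\le\sqrt{2\pi}\,(1+z^+)e^{(z^+)^2/2}.\tag{8}$$

**Lemma 2.** *For a nonconstant linear loss, $\mathbb E(z_k^+)^2\le\alpha^2$. Moreover, $E_k(b):=\mathbb E\exp(b(z_k^+)^2/(2r))$ satisfies*

$$E_k(b)\le\frac1{1-b}\,E_{k-1}\Big(\frac{r^2b}{1-\theta b}\Big),\qquad 0\le b<1.\tag{9}$$

*Proof.* Let $g$ be the unit descent direction. Move $k$ requires $\langle g,w\rangle>z_{k-1}$, and afterwards $z_k=\nu\langle g,v_k\rangle$. Regressing $v$ on $w$ gives

$$z_k=rH+\sqrt{r\theta}\,\zeta,$$

where $H$ is standard normal conditioned to exceed $z_{k-1}$, and $\zeta$ is an independent standard normal. This also holds in law for $k=0$.

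Since $e^{t^2/2}\Phi(-t)$ decreases on $[0,\infty)$, the variable $(H^+)^2/2$ is conditionally dominated by $(z_{k-1}^+)^2/2+\mathrm{Exp}(1)$. Also, $z_k^+\le|rH^++\sqrt{r\theta}\zeta|$. Hence

$$\mathbb E(z_k^+)^2\le r^2\big(\mathbb E(z_{k-1}^+)^2+2\big)+r\theta.$$

This recursion starts at zero and has fixed point $r/\theta=\alpha^2$, which proves the first claim.

For the second, put $s=rb/(1-\theta b)<1$. Integrating over $\zeta$ and then $H$ gives

$$E_k(b)\le(1-\theta b)^{-1/2}\,\mathbb Ee^{s(H^+)^2/2}\le\frac{E_{k-1}(rs)}{(1-\theta b)^{1/2}(1-s)}.$$

Finally, $1-s=(1-b)/(1-\theta b)$. ∎

## B Proof of Section 4.1

Let $\alpha>1$, so that $\theta<1/2$. Put $\kappa=1/(1-2\theta)$ and $S_k=\sum_{j<k}\ell_j$. Direct calculation gives

$$\frac{1+\kappa}2-r=\frac{2\theta r}{1-2\theta}=\frac1\Lambda.\tag{10}$$

We bound the product of the ranks in two ways. Read forward in time, the path must have small ranks. Read backward, it cannot have ranks much smaller than its acceptance probabilities. The dimension enters only at the ends of the path.

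**Lemma 3.** *Let $k\ge2$, $t>0$ and $0<\lambda\le1$. With probability at least $1-3e^{-t}$, either $p_k=0$ or*

$$\Big(1-\frac\lambda2\Big)(k-1)\le\frac{1+\lambda/2}{\Lambda}S_{k-1}+\kappa(\ell_{k-1}+\ell_k)+\frac{S_k}k+\frac d2\log(2k)+\frac{2t}\lambda.\tag{11}$$

*Proof.* We set all random products below to zero when $p_k=0$. Let $V=\sum_{j=1}^{k-1}\log(1/q_j)$.

**Forward bound.** By (7), the product

$$\prod_{j=1}^{k-1}(1+\lambda)\,q_j^\lambda\,p_{j-1}^{-\lambda r/(1+\lambda\theta)}$$

has mean at most one. By Markov's inequality, except with probability $e^{-t}$,

$$V\ge(1-\lambda/2)(k-1)+(r-\lambda\theta r)S_{k-1}-t/\lambda.\tag{12}$$

**Backward bound.** For $(x',y')$ with $p(x',f(y'))>0$, define

$$K(x,y,\omega\mid x',y')=\phi_\mu(x'-x)\,\phi_\nu(y-x)\,\mathbf 1\{f(y)>f(y')\}\,\frac{p(x',f(y'))^\kappa}{q(x,y,\omega)^2}.$$

Otherwise set $K=0$. We claim that $K$ has total mass at most one in $(x,y,\omega)$.

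Write $c=f(y')$. By (5),

$$\iint\phi_\nu(y-x)\frac{\mathbf 1\{f(y)>c\}}{q(x,y,\omega)^2}\,dy\,d\omega\le\int_{a(x,c)}^1\frac{ds}{s^2}\le\frac1{a(x,c)}.$$

By (G1) with parameter $-2$,

$$\int\frac{\phi_\mu(x'-x)}{a(x,c)}\,dx\le p(x',c)^{-\kappa}.$$

This proves the claim.

On the event that $k$ moves occur, the path has density

$$\phi_\nu(y_0-x_0)\prod_{j=1}^k\frac{\phi_\mu(x_j-x_{j-1})\,\phi_\nu(y_j-x_j)\,\mathbf 1\{f(y_j)<f(y_{j-1})\}}{p(x_{j-1},f(y_{j-1}))}.$$

Consider

$$Z=\phi_{k\mu}(X_k-x_0)\prod_{j=0}^{k-1}p_j\prod_{j=1}^{k-1}\frac{p_{j+1}^\kappa}{q_j^2}.$$

In the integral for $\mathbb EZ$, the denominators of the path density cancel. Drop the indicator of $f(y_1)<f(y_0)$, integrate out $y_0$, and bound $\phi_\mu(x_1-x_0)$ by $(2\pi\mu^2)^{-d/2}$. The remaining integrand is

$$\phi_{k\mu}(x_k-x_0)\,\phi_\nu(y_k-x_k)\prod_{j=1}^{k-1}K(x_j,y_j,\omega_j\mid x_{j+1},y_{j+1}).$$

Integrating in the order $j=1,\dots,k$ gives $\mathbb EZ\le(2\pi\mu^2)^{-d/2}$. Hence, except with probability $e^{-t}$,

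$$2V\le(1+\kappa)S_k+\kappa\ell_k+d\log k+\frac{\|X_k-x_0\|^2}{2k^2\mu^2}+t.\tag{13}$$

**Displacement bound.** Since $\mathbb Ee^{\|u\|^2/4}=2^{d/2}$, the product $\prod_{j=1}^kp_{j-1}2^{-d/2}e^{\|u_j\|^2/4}$ has mean at most one. Except with probability $e^{-t}$,

$$\frac{\|X_k-x_0\|^2}{2k^2\mu^2}\le\frac1{2k}\sum_{j=1}^k\|u_j\|^2\le d\log2+\frac{2(S_k+t)}k.$$

Insert this in (13) and use (10):

$$V\le(r+1/\Lambda)S_{k-1}+\kappa(\ell_{k-1}+\ell_k)+S_k/k+\tfrac d2\log(2k)+t.$$

Comparing with (12), and using $\theta r\le1/(2\Lambda)$, proves (11). ∎

*Proof of Theorem 1.* **Long-run bounds.** Both are trivial on the event that some $p_k$ vanishes, so consider its complement. Fix a rational $\lambda\in(0,1]$ and take $t=2\log k$. By Borel–Cantelli, (11) holds for all large $k$.

Suppose that $S_n\le\Lambda'n$ for infinitely many $n$, where $\Lambda'<\Lambda$. For each large such $n$, averaging gives an integer $k\in[n-\sqrt n,n)$ with $\ell_{k-1}+\ell_k=O(\sqrt n)$. Divide (11) by $n$ and pass to the limit:

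$$1-\lambda/2\le(1+\lambda/2)\Lambda'/\Lambda.$$

This fails for small $\lambda$, which proves the first bound in (2).

A geometric variable $G$ of mean $e^\ell$ satisfies $\mathbb Ee^{-sG}\le(1+se^\ell)^{-1}$ for $s>0$. Since $\log(1+se^\ell)$ is convex in $\ell$, conditionally on the states we have

$$\mathbb Ee^{-s\tau_k}\le(1+se^{S_k/k})^{-k}.$$

Taking $s=\varepsilon e^{-S_k/k}$ gives

$$\mathbb P\big(\tau_k\le(1-\varepsilon)ke^{S_k/k}\big)\le e^{-k\varepsilon^2/2}.$$

Borel–Cantelli now proves the second bound.

**Finite budget.** Let $t=\log(5Q/\delta)$ and $3\le n\le Q$. Conditionally on the states, $\mathbb P(\tau_n\le Q)$ is at most $\binom Qne^{-S_n}$. It is also at most $Qp_j$ for each $j<n$. Outside an event of probability $(n+1)e^{-t}$, the inequality $\tau_n\le Q$ therefore implies

$$S_n\le n\log(eQ/n)+t,\qquad \max_{j<n}\ell_j\le2t.$$

For $\alpha\ge2$ we have $\Lambda\ge1$ and $\kappa\le2$. Apply Lemma 3 with $k=n-1$ and $\lambda=1/2$. Outside an event of total probability at most $\delta$, the inequality $\tau_n\le Q$ implies

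$$\frac34(n-2)\le\frac{5n}{4\Lambda}\log\frac{eQ}n+\frac d2\log(2n)+Ct.$$

If $n$ exceeds a sufficiently large multiple of $d\log(2d)+t$, this forces $\log(eQ/n)\ge\Lambda/2$. Hence $n\le3Qe^{-\alpha^2/4}$. Choosing $n$ to be the least integer exceeding the right side of (3) proves (3).

**Sharpness.** Take logarithms in (8), and apply Lemma 2 and Jensen's inequality. ∎

## C Proof of Section 4.2

### C.1 Reduction to a One-Dimensional Chain

Put $h_0(a)=\Phi(\sqrt r\,\Phi^{-1}(a))$.

**Lemma 4.** *Write $a=a(x,c)$ and $p=p(x,c)$.*

*(i) For every $f$ and $0<\varepsilon<r$, we have $p\le e^\eta a^\beta$, where $\beta=r-\varepsilon$ and $\eta=d\theta^2/(4\varepsilon)$.*

*(ii) For quasi-convex $f$, we have $p\le h_0(a)$, with equality for linear $f$.*

*(iii) We have $h_0(s)\le s^r$ on $[0,1]$.*

*Proof.* (i) The density ratio of $\mathcal N(0,I)$ to $\mathcal N(0,rI)$ at $\sqrt r\,v$ is $r^{d/2}e^{\theta\|v\|^2/2}$. With $s=\theta+\varepsilon=1-\beta$, the logarithm of its $L^{1/s}$ norm is

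$$\frac d2\big[\log(1-\theta)-s\log(1-\theta/s)\big]\le\frac{d\theta^2}{4(s-\theta)}=\eta.$$

Apply Hölder's inequality.

(ii) The cases $a\in\{0,1\}$ and the linear case are immediate.

Suppose $a\le1/2$. By (G3) and (G4), the function $\Phi^{-1}(a(\cdot,c))$ has a supergradient $g$ at $x$ with $\|g\|\le1/\nu$. Therefore

$$p\le\mathbb E\Phi\big(\Phi^{-1}(a)+\mu\langle g,u\rangle\big)=\Phi\left(\frac{\Phi^{-1}(a)}{\sqrt{1+\mu^2\|g\|^2}}\right)\le h_0(a).$$

Suppose $a>1/2$. The claim is trivial if $p\le1/2$, so let $p=\Phi(z)$ with $z>0$. This case is the Landau–Shepp inequality [19], whose short proof we include. The convex set $A=\{f<c\}-x$ contains the open ball of radius $z$ about zero. Otherwise, it would lie in a half-space of measure less than $p$. Hence $A/\nu=A+(1/\nu-1)A$ contains the open $(1/\nu-1)z$-neighborhood of $A$. By (G5), $a=\gamma(A/\nu)\ge\Phi(z/\nu)$, as required.

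(iii) For $s\ge1/2$, we have $h_0(s)\le s\le s^r$. For $z\ge0$, the function

$$J(z)=e^{z^2/2}\Phi(-z)=\frac1{\sqrt{2\pi}}\int_0^\infty e^{-zt-t^2/2}\,dt$$

is log-convex and at most one. Thus $J(\sqrt r z)\le J(z)^{\sqrt r}\le J(z)^r$, which is the claim for $s=\Phi(-z)$. ∎

Given a nondecreasing $h:[0,1]\to[0,1]$ that is positive on $(0,1]$, define a chain by

$$\bar p_{-1}=1,\qquad \bar q_k=\Phi\big(\sqrt r\,\Phi^{-1}(\bar p_{k-1}U_k)+\sqrt\theta\,\zeta_k\big),\qquad \bar p_k=h(\bar q_k).$$

Here the $U_k$ are uniform and the $\zeta_k$ are standard normal, all independent.

Given $\bar p_{k-1}$, the variable $\bar q_k$ has the law of the next rank for a linear loss with acceptance probability $\bar p_{k-1}$. In particular, it obeys the moment bounds of Lemma 1. When $h=h_0$, the chain $(\bar p_k)$ has exactly the law of the linear process.

**Lemma 5.** *Suppose $p(x,c)\le h(a(x,c))$ for all $x,c$. Then there is a coupling with $p_k\le\bar p_k$ for all $k$. Moreover, almost surely,*

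$$\liminf_k\tau_k/k\ge W_h:=\sup_k\mathbb E[1/\bar p_k].$$

*Proof.* Let $A=\{f<c_k\}-X_k$, and let $A^*$ be a half-space of the same measure. For $t\in(0,1)$, put $D=\{a_A>t\}$. Let $D^*$ be the half-space of measure $\gamma(D)$ with the same normal as $A^*$. By (6) and (G2),

$$\begin{aligned}p_k\,\mathbb P(q_{k+1}>t\mid\mathcal F_k)&=\mathbb P(u\in D,w\in A)-t\gamma(D)\\&\le\mathbb P(u\in D^*,w\in A^*)-t\gamma(D^*)\\&\le\mathbb E(a_{A^*}-t)^+.\end{aligned}$$

So the next rank is stochastically at most the next rank for a linear loss with the same $p_k$.

The recursion defining $\bar q_{k+1}$ is monotone in $\bar p_k$. Both $q_0$ and $\bar q_0$ are uniform. Also, $p_k\le h(q_k)$, since $q_k\ge a(X_k,c_k)$. Successive monotone couplings now give $p_k\le\bar p_k$. The geometric waiting times can then be coupled in the opposite order.

The monotone chain starts at its largest state, so $\mathbb E[1/\bar p_k]$ is nondecreasing. Resetting it to $1$ every $n$ steps can only shorten the waiting times, and it produces i.i.d. blocks. By the strong law of large numbers,

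$$\liminf_k\tau_k/k\ge\frac1n\sum_{j<n}\mathbb E[1/\bar p_j].$$

Let $n\to\infty$. ∎

### C.2 The Exponent

**Lemma 6.** *If $h(s)\le e^\eta s^\beta$ on $[0,1]$, with $0\le\eta<\beta\le r$, then*

$$\log W_h\ge\Big(1-\frac\eta\beta\Big)\frac r{1-\beta}\int_{1-\beta}^1\frac{\log(1/t)}{1-t^2}\,dt.$$

*Proof.* For $0<b<1$, the reverse of (7) gives

$$\mathbb E[\bar p_k^{-b/\beta}\mid\bar p_{k-1}]\ge\frac{e^{-\eta b/\beta}}{1-b}\,\bar p_{k-1}^{-b'/\beta},\qquad b'=\frac{\beta rb}{1-\theta b}.$$

Iterate from $b_0=\beta$. The sequence $b_j$ decreases to zero, because $b'\le\beta b$. Since $b\le-\log(1-b)$,

$$\log W_h\ge(1-\eta/\beta)\sum_{j\ge0}\log\frac1{1-b_j}.$$

Using $1-\beta r\le(1-\beta)+\theta$ and $\theta\le1-\beta$, we obtain

$$b-b'=\frac{b(1-\beta r-\theta b)}{1-\theta b}\le\frac{1-\beta}r\,b(2-b).$$

The function $F(b)=-\log(1-b)/(b(2-b))$ is increasing. Therefore

$$\log\frac1{1-b_j}\ge\frac r{1-\beta}\int_{b_{j+1}}^{b_j}F(b)\,db.$$

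Sum over $j$ and substitute $t=1-b$. ∎

*Proof of Theorem 2.* Set $W(\alpha)=W_{h_0}$. Part (b) follows from Lemmas 4(ii) and 5.

For the lower bound in (a), Lemma 4(iii) allows us to apply Lemma 6 with $\beta=r$ and $\eta=0$. The bound follows from $r/\theta=\alpha^2$ and

$$\int_0^1\frac{\log(1/t)}{1-t^2}\,dt=\sum_{j\ge0}\frac1{(2j+1)^2}=\frac{\pi^2}8,\qquad \int_0^\theta\frac{\log(1/t)}{1-t^2}\,dt\le\frac{\theta\log(e/\theta)}{1-\theta^2}.$$

For the upper bound, combine (8) with $1+z^+\le C\theta^{-1/2}e^{\theta(z^+)^2/4}$, and then apply (9):

$$\mathbb E[1/p_k]\le C\theta^{-1/2}E_k(1-\theta/2)\le2C\theta^{-3/2}E_{k-1}(r).$$

Starting from $b_0=r$, the recursion in (9) has solution $b_j=(1+r)r^{2j+1}/(1+r^{2j+1})$. Hence

$$E_{k-1}(r)\le\prod_{j\ge0}\frac1{1-b_j}=\prod_{j\ge1}\frac{1+r^{2j-1}}{1-r^{2j}}.$$

Write $r=e^{-s}$, so that $s\ge\theta$. Bound the logarithm of the product by integrals, using convexity for the numerator and monotonicity for the denominator. It is at most

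$$\frac1{2s}\int_0^\infty\log\frac{1+e^{-t}}{1-e^{-t}}\,dt=\frac{\pi^2}{8s}\le\frac{\pi^2}8(1+\alpha^2).$$

This proves the upper bound.

We now have $\mathbb E\tau_k^{\rm lin}/k\le W<\infty$, and $\liminf\tau_k^{\rm lin}/k\ge W$ almost surely. Dominated convergence gives $\mathbb E(W-\tau_k^{\rm lin}/k)^+\to0$, and convergence in $L^1$ follows.

For (c), we have $d\theta\to0$. Take $\varepsilon=\theta\sqrt{d\theta}$ in Lemma 4(i), so that $\eta=o(1)$ and $1-\beta=(1+o(1))\theta$. Apply Lemmas 5 and 6 with $h(s)=\min(1,e^\eta s^\beta)$. ∎

## D Proof of Section 4.3

*Proof of Theorem 3.* Fix $m'>0$. Set $L=\frac12(3m'\alpha^2)^{2/3}$ and $K=\lfloor2L\rfloor$. The assumptions give

$$\theta L\to0,\qquad \theta\sqrt{dL}\to0,\qquad \theta\int_0^L\sqrt{2s}\,ds=rm'\to m'.\tag{14}$$

We first establish three estimates, each holding with probability $1-o(1)$. All error terms are uniform in the indices.

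**Each move raises $\ell$ by at least about one.** Use Lemma 4(i) with $\varepsilon=\theta\sqrt{d/L}$, so that $\eta=o(1)$. Put $\lambda=L^{-1/2}$. On $\{\ell_j\le2L\}$, inequality (7) gives

$$\mathbb E[e^{-\lambda(\ell_{j+1}-\ell_j)}\mid\mathcal F_j]\le\frac{\exp\big(\lambda[\eta+2L(3\theta+\varepsilon)]\big)}{1+\lambda\beta}=e^{-\lambda(1-o(1))}.$$

Iterate this over an interval of indices. By Markov's inequality, a shortfall of $L^{2/3}$ has probability at most $e^{-L^{1/6}}$. A union bound over $i\le k\le K$ gives

$$\ell_k\ge\ell_i+(k-i)-o(L)\quad\text{whenever }\ell_i,\dots,\ell_{k-1}\le2L.\tag{15}$$

**Decomposition of the displacement.** Put $w_j=\mu u_j+\nu v_j$ and $\xi_j=\nu u_j-\mu v_j$. Then

$$\mu u_j=\theta w_j+\mu\nu\xi_j.$$

Acceptance depends on a proposal only through $w$, which is independent of $\nu u-\mu v$. Hence the $\xi_j$ are i.i.d. standard Gaussian. If the search stops moving, extend them by fresh draws. Let $G_k=\mu\nu\sum_{j\le k}\xi_j$.

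Given $\mathcal F_j$, the vector $w_{j+1}$ is a standard Gaussian conditioned on an event of probability $e^{-\ell_j}$. Let $\bar w_j$ be its conditional mean. Jensen's inequality, applied to $e^{\langle\bar w_j,w\rangle}$ and to $e^{\|w\|^2/4}$, gives

$$\|\bar w_j\|\le\sqrt{2\ell_j},\qquad \mathbb E[\|w_{j+1}\|^2\mid\mathcal F_j]\le2d+4\ell_j.$$

The martingale $\theta\sum_{j<k}\mathbf 1\{\ell_j\le2L\}(w_{j+1}-\bar w_j)$ thus has second moment at most $\theta^2K(2d+8L)=o(1)$ for $k\le K$. By Doob's inequality,

$$\Big\|X_k-x_0-G_k-\theta\sum_{j<k}\bar w_j\Big\|=o(1)\tag{16}$$

for all $k\le K$ such that $\ell_0,\dots,\ell_{k-1}\le2L$.

**The Gaussian part makes no progress.** Let $\psi(x)=\Phi^{-1}(\mathbb P(x+\nu v\in B))$. The case of a null set $B$ is trivial, so we may assume $\psi$ is finite.

By (G4), $\psi(x_0+G_k)$ is a $\sqrt{k\theta}$-Lipschitz function of a standard Gaussian. By (G5) and a union bound, it lies within $\sqrt{2L\theta}\,L^{1/8}=o(1)$ of its median for all $k\le K$. Since $K\theta=O(\alpha^{-2/3})$, condition (4) gives

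$$\mathbb E\Phi(\psi(x_0+G_k))=\mathbb P\big(x_0+\nu\sqrt{1+k\theta}\,v\in B\big)\le\Phi(-m)+o(1).$$

The medians are therefore at most $-m+o(1)$, and

$$\max_{k\le K}\psi(x_0+G_k)\le-m+o(1).\tag{17}$$

**Lower bound.** Take $m'<m$, $Q=\lfloor e^L\rfloor$ and $n=\min(N_Q,K)$. A state with $\ell_j>L+L^{2/3}$ is left within $Q$ queries with probability at most $e^{-L^{2/3}}$. With probability $1-o(1)$, we thus have $\ell_j\le L+L^{2/3}$ for all $j<n$. By (15),

$$0\le\ell_j\le L-(n-1-j)+o(L),\qquad j<n.$$

In particular, $n\le L+o(L)<K$, so $n=N_Q$. By (14),

$$\theta\sum_{j<n}\|\bar w_j\|\le\theta\sum_{j<n}\sqrt{2\ell_j}\le m'+o(1).$$

Combine this with (16), (17), (G4) and $\nu\to1$. For every $k\le N_Q$,

$$\psi(X_k)\le-m+m'+o(1)<0.$$

Hence $T>Q$ with probability $1-o(1)$. Let $m'\uparrow m$.

**Upper bound for the linear classifier.** Condition (4) holds because its left side equals $\Phi(-m\nu/\sigma)$. Take $m'>m$ and $n=\lceil L\rceil$.

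The map of $b$ in (9) does not increase $b$. Taking $b=r\lambda$, with $\lambda=L^{-1/2}$, therefore gives

$$\mathbb Ee^{\lambda(z_j^+)^2/2}\le(1-\lambda)^{-(j+1)}.$$

By Markov's inequality, with probability $1-o(1)$, we have $(z_j^+)^2/2\le L+L^{2/3}$ for all $j\le n$. Then (8) gives

$$\ell_j\le(z_j^+)^2/2+O(\log L)\le L+o(L).$$

So (15) applies, and $(z_j^+)^2/2\ge j-o(L)$.

A standard normal conditioned to exceed $z$ has mean at least $z^+$. Thus $\langle g,\bar w_j\rangle\ge z_j^+$. Also, $\langle g,G_n\rangle\to0$ in probability. By (14) and (16),

$$\psi(X_n)=-m+\langle g,X_n-x_0\rangle/\nu\ge-m+m'-o(1)>0.$$

Hence $T\le\tau_n$. On the same event, the conditional mean of $\tau_n$ given the states is $\sum_{j<n}e^{\ell_j}\le e^{L+o(L)}$. Markov's inequality gives $\log T\le L+o(L)$ with probability $1-o(1)$. Let $m'\downarrow m$. ∎
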